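# A Sharp Threshold for Reconstructing a Hidden Permutation with Unknown Noise Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given $m$ independent Mallows perturbations of a hidden permutation of $n$ elements, the $u$th with its own parameter $\beta_u\ge 0$. Chierichetti, Dasgupta, Kumar, and Lattanzi reconstruct the permutation when the parameters are known to within a factor $\alpha$ and $\sum_u\min(\beta_u^2,1)\ge c\alpha^2\ln n$. We dispense with all knowledge of the parameters and determine the sharp threshold $T(n,m)$. For any constants $B\ge1$ and $\epsilon>0$, a randomized polynomial-time algorithm that sees only the samples succeeds with high probability whenever $\sum_u\ln\cosh(\min(\beta_u,B)/2)\ge(1+\epsilon)T$. In the worst case over the parameters, $1+\epsilon$ cannot be replaced by $1-\epsilon$. If $m=o(n^3\ln n)$, then $T\sim\ln n$, which for bounded parameters is necessary even when they are known exactly. If $m=\omega(n^3\ln n)$, then $T\sim\sqrt{9m\ln n/(2en^3)}$. We also obtain the optimal dependence on $\alpha$, up to constant factors.

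**Keywords and phrases** Mallows model, Rank aggregation, Reconstruction, Sharp threshold

## 1 Introduction

In the Mallows model [15], a noisy copy of a hidden permutation is drawn with probability that decays exponentially in its Kendall tau distance from the original. The rate of decay $\beta$ measures the quality of the copy: at $\beta=0$ it is uniformly random, and for large $\beta$ it is nearly exact. When rankings are collected from many people, quality varies from person to person. Each person typically supplies a single ranking, and nobody tells us whom to trust.

Chierichetti, Dasgupta, Kumar, and Lattanzi [6] modeled this situation by $m$ samples on $n$ elements, with one parameter $\beta_u$ per sample. Their main theorem [6, Theorem 8] assumes that every $\beta_u$ is given to within a factor $\alpha$, and reconstructs the hidden permutation if $\sum_u\min(\beta_u^2,1)\ge c\alpha^2\ln n$. Their lower bound applies when this sum is below a constant. They also estimate the parameters from the samples, provided that none is too small or too large relative to $n$. These estimates have constant additive error, so they do not give a bounded $\alpha$ for small parameters.

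In this paper we find the sharp threshold for reconstruction when nothing is given except the samples. Fix any constant $B\ge1$ and let
$$I_B=\sum_{u=1}^m\ln\cosh\frac{\min(\beta_u,B)}2 .$$
This is within constant factors of the sum in [6]. We define a function $T(n,m)$ by a one-dimensional Gaussian estimation problem. It satisfies
$$T\sim\ln n\ \text{ if } m=o(n^3\ln n),\qquad T\sim\sqrt{\frac{9m\ln n}{2e\,n^3}}\ \text{ if } m=\omega(n^3\ln n).$$
For each fixed $\epsilon>0$, we reconstruct the permutation in randomized polynomial time, with probability $1-n^{-\Omega(1)}$, whenever $I_B\ge(1+\epsilon)T$ (Theorem 16). There is no other assumption on $m$ or on the parameters. Conversely, once $m$ is large enough for $I_B$ to reach $\ln n$, every algorithm fails with probability $1-o(1)$ on some instance with $I_B\ge(1-\epsilon)T$ (Theorem 18). Some truncation of the parameters is unavoidable: given one exact copy and one uniform permutation, no algorithm can tell which is which.

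For *every* vector of parameters in $[0,B]$, reconstruction is impossible when $I_B\le(1-\epsilon)\ln n$, even if the vector is known (Theorem 7). So for bounded parameters and $m=o(n^3\ln n)$, our algorithm matches, instance by instance and including the leading constant, the best algorithm that is told the parameters. From $m=\Theta(n^3\ln n)$ onward no algorithm can do this. Finally, when factor-$\alpha$ estimates are available, the correct worst-case order of the requirement in [6] is $\min\{\alpha^2\ln n,\ \ln n+\sqrt{m\ln n/n^3}\}$ (Corollary 19).

Apart from [6], the closest work is by Gao, Lu, and Zhou [11] on aggregating independent labels from workers of unequal ability. They determine the exact error exponent of the optimal weighted vote [17]. Our Theorem 7, on known parameters, is a short transfer of that exponent to permutations and serves only as a benchmark. They also attain the exponent with estimated abilities, provided that the estimation errors, summed over all workers, are negligible compared with the exponent. We cannot assume this. A sample reveals a small parameter only to within about $n^{-3/2}$, and all the information may lie in samples that individually look almost uniform. Collas and Irurozki [7] treat Mallows samples with a common center and two parameter values. They separate the two groups when their expected distances from the center differ by a factor above two. We allow $m$ distinct values and need no separation.

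For a common parameter, reconstruction was studied by Braverman and Mossel [3]. When that parameter is constant, $\Theta(\log n)$ samples are necessary and sufficient [4, 5]. Mixtures with a constant number of centers were studied in [1, 14], and users of unequal accuracy in Thurstone models in [13].

We borrow several ideas. Weighted pairwise votes, and the use of distances between samples to recognize good ones, come from [6]; see also [7]. Refining a rough solution while leaving out the object being classified is familiar from community detection [12]. Choosing an estimator against the least favorable prior under a moment constraint is the minimax Bayes method of Donoho and Johnstone [8].

## 2 Preliminaries

For $\pi\in S_n$, let $\pi(i)$ be the position of element $i$, and let $\kappa(\pi,\sigma)$ count the pairs that $\pi$ and $\sigma$ order differently. The distribution $\mathcal M(\sigma,\beta)$ gives $\pi$ probability $e^{-\beta\kappa(\pi,\sigma)}/\mathcal N_\beta$, where $\mathcal N_\beta=\prod_{j\le n}\sum_{r=0}^{j-1}e^{-\beta r}$. The input consists of independent samples $\pi_u\sim\mathcal M(\sigma,\beta_u)$, $u\in[m]$. We allow $\beta_u=0$; by continuity, zeros in our lower bounds can be replaced by tiny positive values.

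Except in the lower bounds, the analysis names the elements so that $\sigma$ is the identity, and we write $\mathcal M(\beta)$ and $\kappa(\pi)$. Let $X_{ij}(\pi)=1$ if $\pi(i)<\pi(j)$, and $X_{ij}(\pi)=-1$ otherwise. The *length* of a pair $i<j$ is $j-i$. We write $\pi^{ij}$ for the order that $\pi$ induces on $[n]\setminus\{i,j\}$. Put
$$h(x)=\ln\cosh(x/2),\quad \gamma_u=\min(\beta_u,B),\quad I=\sum_u h(\beta_u),\quad I_B=\sum_u h(\gamma_u),\quad v=\frac{n^3}{36}.$$
For $x\ge0$ we have $h(x)\le\min(x^2/8,x/2)$, and this is tight up to a constant factor. Also $h(x)\sim x^2/8$ as $x\to0$.

Throughout, $n$ is sufficiently large and $m$ may depend on $n$ arbitrarily. Implicit constants may depend on $B$ and on other quantities declared constant. The letter $Z$ denotes a standard normal variable, and $o_P(x)$ denotes a variable whose ratio to $x$ tends to $0$ in probability. Besides the usual Chernoff and Hoeffding bounds, we use the following two results.

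▶ **Theorem 1** (Bounded differences [16]). *If $F$ is a function of $n$ independent variables and changing any one of them changes $F$ by at most $d$, then $\Pr[|F-E[F]|\ge x]\le2\exp(-2x^2/(nd^2))$.*

▶ **Lemma 2** ([6, Lemma 4]). *Let $\pi\sim\mathcal M(\beta)$, let $i<j$ have length $k$, and let $x=\beta k>0$. Then*
$$\frac1{e^x+1}\le\Pr[X_{ij}=-1]\le\frac{x+e^{-x}-1}{e^x+e^{-x}-2}.$$

In particular, for absolute constants $c,C>0$,
$$c\min(\beta k,1)\le E[X_{ij}]\le\beta k,\qquad\Pr[X_{ij}=-1]\le Ce^{-\beta k/2}.\tag{1}$$

We also use the insertion representation [10]. The counts $V_j=|\{i<j:\pi(i)>\pi(j)\}|$ determine $\pi$ and sum to $\kappa(\pi)$. Under $\mathcal M(\beta)$ they are independent, with $\Pr[V_j=r]\propto e^{-\beta r}$ for $0\le r<j$.

## 3 Swaps and Inversions

In this section we collect the properties of a single sample $\pi\sim\mathcal M(\beta)$. The first allows us to weigh the vote of a sample on a pair by looking at the rest of that same sample.

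▶ **Lemma 3.** *For $i<j$ we have $E[X_{ij}\mid\pi^{ij}]\ge\tanh(\beta/2)$. Hence, if $w\ge0$ is a function of $\pi^{ij}$ and $0\le\gamma\le\beta$, then*
$$E[e^{-wX_{ij}/2}]\le E\Big[\cosh\frac w2-\tanh\frac\gamma2\sinh\frac w2\Big]=E[e^{h(\gamma-w)-h(\gamma)}].$$

**Proof.** Exchanging the positions of $i$ and $j$ maps $\{X_{ij}=-1\}$ bijectively onto $\{X_{ij}=1\}$. It preserves $\pi^{ij}$ and lowers $\kappa$ by at least one. So the conditional odds of $X_{ij}=1$ are at least $e^\beta$. For the second claim, write $e^{-wX_{ij}/2}=\cosh(w/2)-X_{ij}\sinh(w/2)$. ◀

The next fact is standard; see, e.g., [2].

▶ **Lemma 4.** *Fix disjoint intervals of $[n]$. Let $\pi^\circ$ be obtained from $\pi$ by sorting the elements of each interval within the positions they occupy. Then $\pi^\circ$ and the orders induced by $\pi$ on the intervals are mutually independent, and each induced order is Mallows with parameter $\beta$.*

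**Proof.** The map from $\pi$ to $\pi^\circ$ and the induced orders is a bijection onto a product set. Rearranging an interval within its positions does not change its number of inversions with outside elements. Thus $\kappa(\pi)$ equals $\kappa(\pi^\circ)$ plus the numbers of inversions inside the intervals, and the probability factorizes. ◀

Let $\mu(\beta)=E[\kappa(\pi)]$, which makes sense for all real $\beta$, and let $\ell(\beta)=\min(n,1/|\beta|)$. For $j\ge2$ and $|\beta|\le2B$, the truncated geometric variable $V_j$ has variance $\Theta(\min(j,1/|\beta|)^2)$. If $|\beta|=o(1/n)$, this variance is $(1+o(1))(j^2-1)/12$. Therefore
$$-\mu'(\beta)=\mathrm{Var}[\kappa(\pi)]=\begin{cases}\Theta(n\,\ell(\beta)^2)&\text{if }|\beta|\le2B,\\(1+o(1))v&\text{if }|\beta|=o(1/n).\end{cases}\tag{2}$$
In the second case $(\kappa(\pi)-\mu(\beta))/\sqrt v$ converges in law to $Z$ by Lindeberg's theorem, since $V_j\le n=o(\sqrt v)$.

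▶ **Lemma 5.** *Let $\beta\ge0$.*

*(a) If $\beta>0$, then $\mu(\beta)\le n/\beta$ and $\Pr[\kappa(\pi)>4n/\beta]\le e^{-n}$.*

*(b) If $\ell(\beta)\ge110$, then $\Pr[\kappa(\pi,\tau)\le n\ell(\beta)/110]\le e^{-n}$ for every fixed $\tau\in S_n$.*

*(c) If $F=\sum_{i<j}c_{ij}X_{ij}$ with $|c_{ij}|\le1$, then $\Pr[|F-E[F]|\ge x]\le2e^{-x^2/(8n^3)}$. In particular, $\mathrm{Var}[F]=O(n^3)$.*

**Proof.** (a) Each $V_j$ is dominated by a geometric variable $V$ with $E[V]=1/(e^\beta-1)\le1/\beta$ and $E[e^{\beta V/2}]=1+e^{-\beta/2}\le2$. So the tail probability is at most $2^ne^{-2n}$.

(b) Write $\ell=\ell(\beta)$ and $x=\ell/110\ge1$. Counting insertion vectors, at most $\binom{n+\lfloor nx\rfloor}n\le(2ex)^n$ permutations lie within distance $nx$ of $\tau$. Each has probability at most $1/\mathcal N_\beta$. The $j$th factor of $\mathcal N_\beta$ is at least $\min(j,\ell)/e\ge j\ell/(en)$, so $\mathcal N_\beta\ge(\ell/e^2)^n$. It remains to note that $2e^3/110<1/e$.

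(c) Changing $V_j$ moves $j$ within the order on $[j]$, which affects at most $j-1$ pairs in $[j]$. The positions of the elements $k>j$ do not change. The elements of $[j]$ that precede such a $k$ form a prefix of fixed length of the order on $[j]$, and this prefix gains and loses at most one element. So at most $2n$ pairs change, and Theorem 1 applies with $d=4n$. ◀

## 4 Reconstruction when Parameters are Known

In this section we establish the benchmark and introduce the instances used in all our lower bounds.

Let $N=\lfloor n/2\rfloor$. For $x\in\{\pm1\}^N$, let $\sigma_x$ be the identity with the pair $\{2k-1,2k\}$ swapped whenever $x_k=-1$. Define $\pi^\circ$ as in Lemma 4 for these $N$ pairs, and let $Y_k=X_{2k-1,2k}(\pi)$. As in that lemma,
$$\kappa(\pi,\sigma_x)=\kappa(\pi^\circ)+|\{k:Y_k\ne x_k\}|.\tag{3}$$
So under $\mathcal M(\sigma_x,\beta)$ the variables $\pi^\circ,Y_1,\dots,Y_N$ are independent and $E[Y_k]=x_k\tanh(\beta/2)$. The law of $\pi^\circ$ is proportional to $e^{-\beta\kappa(\pi^\circ)}$ and does not depend on $x$.

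▶ **Lemma 6.** *Let $x\in\{\pm1\}^N$ be uniform. Given $x$, let $Y_{u,k}$ be independent signs with means $x_k\tanh(\beta_u/2)$. Any rule recovers $x$ from these signs with probability at most $\exp(-\frac N2e^{-I-\|\vec\beta\|_2/2})$.*

**Proof.** Fix $k$. Given $x_k=\pm1$, the vector $(Y_{u,k})_u$ equals $y$ with probability $2^{-m}e^{-I\pm\langle\vec\beta,y\rangle/2}$. The best guess of $x_k$ therefore errs with probability $\frac12e^{-I}E[e^{-|\langle\vec\beta,y\rangle|/2}]$, where $y$ is uniform. By Jensen's inequality this is at least $\frac12e^{-I-\|\vec\beta\|_2/2}$. The $N$ coordinates are independent problems, so their optimal success probabilities multiply. ◀

▶ **Theorem 7** (Known parameters). *(a) Given $\vec\beta$, we can reconstruct $\sigma$ in polynomial time with probability at least $1-n\lceil\log_2n\rceil e^{-I}$.*

*(b) Let $\epsilon>0$ be constant. If $\max_u\beta_u=o(\ln n)$ and $I\le(1-\epsilon)\ln n$, then every algorithm, even given $\vec\beta$, succeeds with probability $o(1)$ for some $\sigma$.*

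**Proof.** (a) Compare $i$ and $j$ by the sign of $\sum_u\beta_uX_{ij}(\pi_u)$. By Markov's inequality and Lemma 3, a fixed comparison is wrong or tied with probability at most $e^{-I}$. Run merge sort with these comparisons. With correct answers, merge sort queries a set of at most $n\lceil\log_2n\rceil$ pairs that depends only on $\sigma$. If our answers on this fixed set are correct, the two executions coincide.

(b) Take $\sigma=\sigma_x$ with $x$ uniform. We have $\|\vec\beta\|_2^2=O((1+\max_u\beta_u)I)=o(\ln^2n)$. Now apply (3) and Lemma 6. ◀

## 5 Choosing the Weights

Suppose that $\beta=t/\sqrt v$ with $t$ bounded. By (2), observing $\kappa(\pi)$ is then much like observing $t+Z$. In this section we solve the resulting Gaussian problem, which gives both the threshold and the weights.

A *prior* $G$ is a law of a variable $t\ge0$, independent of $Z$, with finite second moment $m_2(G)$. Define
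$$J(G)=E\big[E[t\mid t+Z]^2\big],\qquad\mathrm{mmse}(G)=\inf_fE[(f(t+Z)-t)^2]=m_2(G)-J(G),$$
$$\rho(s)=\sup\{\mathrm{mmse}(G):m_2(G)\le s\},\qquad\psi(s)=s-\rho(s).$$
For $0<s<1$, let $G_s$ be the prior with mass $s$ at $1$ and mass $1-s$ at $0$.

▶ **Lemma 8.** *The function $\psi$ is a convex increasing bijection of $[0,\infty)$, and $s^2/(1+s)\le\psi(s)<s$ for $s>0$. For $0<s<1$ we have $\psi(s)\le J(G_s)\le es^2/(1-s)$.*

**Proof.** As an infimum of linear functionals, $\mathrm{mmse}$ is concave in $G$. Hence $\rho$ is concave. Clearly $\rho(0)=0$ and $\rho(s)>0$ for $s>0$. The estimator $f(y)=sy/(1+s)$ gives $\rho(s)\le s/(1+s)$. This proves the first sentence. Next, $\rho(s)\ge s-J(G_s)$ by definition. With $\phi$ the normal density,
$$J(G_s)=\int\frac{s^2\phi(y-1)^2}{(1-s)\phi(y)+s\phi(y-1)}\,dy\le\frac{s^2}{1-s}\int\frac{\phi(y-1)^2}{\phi(y)}\,dy=\frac{es^2}{1-s}.\qquad◀$$

We can now define the threshold:
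$$T=T(n,m)=\frac m{8v}\,\psi^{-1}\Big(\frac{8v\ln n}m\Big).\tag{4}$$

Let $\mathcal G$ be the convex set of continuous functions $g:\mathbb R\to[0,\infty)$ that equal $y^+=\max(y,0)$ outside a bounded interval. For fixed $g\in\mathcal G$ and $r\ge1$, we have $E[g(t+Z)^r]=\Theta((1+t)^r)$ over $t\ge0$.

▶ **Lemma 9.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and a cover of $(0,\infty)$ by finitely many open intervals, each labeled by some $g\in\mathcal G$, with the following property. If $s$ lies in an interval labeled $g$, then there are $a\in(0,1]$, $p\in[\delta a,(1-\delta)a]$, and $q\ge0$ such that $ps-q\ge(1-\epsilon)\psi(s)$ and*
$$2(1-\delta)\,at\,E[g(t+Z)]-(1+\delta)\,a^2E[g(t+Z)^2]\ge pt^2-q\quad\text{for all }t\ge0.\tag{5}$$
*Moreover, $\psi(s)\sim es^2$ as $s\to0$.*

**Proof.** Decreasing $\delta$ preserves the conclusion. By compactness, it thus suffices to treat a neighborhood of $0$, a neighborhood of $\infty$, and a neighborhood of each $s_*\in(0,\infty)$.

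*Small $s$.* Let $\xi=\epsilon/8$ and $g_*(y)=\frac13e^{y-3/2}$. Then $E[g_*(t+Z)]=e^{t-1}/3\ge t/3$ and $E[g_*(Z)^2]=1/(9e)$. Let $\chi:\mathbb R\to[0,1]$ be continuous, compactly supported, and equal to $1$ on $[-R,R]$. Put
$$g=(1+\xi/4)\chi g_*+(1-\chi)y^+\in\mathcal G.$$
For $y\ge5$ we have $g(y)\ge y$, so $E[g(t+Z)]\ge t/2$ for $t\ge5$. On $t\in[0,5]$, the first two moments of $g(t+Z)$ converge uniformly to those of $(1+\xi/4)g_*(t+Z)$ as $R\to\infty$. So for large $R$ we have $E[g(t+Z)]\ge t/3$ for all $t\ge0$, and $E[g(Z)^2]<(1+\xi)/(9e)$. By continuity and quadratic growth, there is then a $C$ with
$$E[g(t+Z)^2]\le\frac{1+\xi}{9e}+Ct^2\quad\text{for all }t\ge0.$$
For all small enough $s$, inequality (5) now holds with
$$\delta=\xi,\qquad a=3es,\qquad p=\tfrac23(1-2\xi)a,\qquad q=(1+\xi)^2es^2.$$
These values give $ps-q\ge(1-7\xi)es^2$. By Lemma 8, this is at least $(1-\epsilon)\psi(s)$ when $s\le\xi$.

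By (5), the estimator $ag$ has mean squared error at most $(1-p)t^2+q$ at each $t$. Hence $\psi(s)\ge ps-q\ge(1-7\xi)es^2$ for small $s$. Since $\xi$ is arbitrary, Lemma 8 gives $\psi(s)\sim es^2$.

*The other ranges.* Let $R_g(t)=E[(g(t+Z)-t)^2]$. Suppose that
$$R_g(t)\le q_0+\lambda t^2\ \text{ for all }t\ge0,\quad\text{where }q_0\ge0,\ 0\le\lambda<1.\tag{6}$$
Choose $C\ge1$ with $2tE[g(t+Z)]+E[g(t+Z)^2]\le C(1+t^2)$. Then (5) holds with $a=1$, $p=1-\lambda-C\delta$, and $q=q_0+C\delta$, and $p\in[\delta,1-\delta]$ for small $\delta$.

For large $s$, take $g(y)=y^+$, which satisfies (6) with $q_0=1$ and $\lambda=0$. If $\delta$ is small and $s$ is large, then $ps-q\ge(1-\epsilon)s\ge(1-\epsilon)\psi(s)$.

Finally, fix $s_*\in(0,\infty)$. The minimax theorem [9] says that $\inf_g\max_G=\max_G\inf_g$ for a real function that is convex in $g$ on a convex set, and concave and continuous in $G$ on a compact convex set. We apply it to $\int R_g\,dG$. The priors with $m_2(G)\le s_*$ form a weakly compact convex set, and $R_g$ is bounded and continuous for $g\in\mathcal G$. Also $\inf_{g\in\mathcal G}\int R_g\,dG=\mathrm{mmse}(G)$, because the posterior mean $f$ is continuous and nonnegative and is approximated in mean square by $\chi f+(1-\chi)y^+$. So there is a $g\in\mathcal G$ for which
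$$\Phi(s)=\sup\Big\{\int R_g\,dG:m_2(G)\le s\Big\}$$
satisfies $\Phi(s_*)<\rho(s_*)+\epsilon\psi(s_*)$.

The function $\Phi$ is nonnegative, nondecreasing, and concave. Let $q_0+\lambda s$ be a supporting line at $s_*$, so that $q_0,\lambda\ge0$. Then $(1-\lambda)s_*-q_0>(1-\epsilon)\psi(s_*)$, and in particular $\lambda<1$. Point masses give (6). The strict inequality yields $ps-q>(1-\epsilon)\psi(s)$ for small $\delta$ and all $s$ near $s_*$. ◀

The labels can be taken piecewise linear with rational data. Indeed, a uniformly close approximation of $g$ changes both expectations in (5) by a small relative amount, uniformly in $t$, and halving $\delta$ absorbs the change.

▶ **Corollary 10.** *Let $T_0=\ln n+\sqrt{m\ln n/n^3}$. Then $T\ge\ln n$ and $T=\Theta(T_0)$, with absolute constants. We have $T\sim\ln n$ if and only if $m=o(n^3\ln n)$. If $m=\omega(n^3\ln n)$, then $T\sim\sqrt{9m\ln n/(2en^3)}$.*

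**Proof.** With $s=\psi^{-1}(8v\ln n/m)$, we have $T/\ln n=s/\psi(s)$. By Lemma 8, $\psi(s)=\Theta(\min(s,s^2))$, and $\psi(s)/s$ increases to $1$ without reaching it. The last claim follows from $\psi(s)\sim es^2$. ◀

## 6 Rough Reconstruction

In this section we spend a small fraction of the samples on a tournament that approximates $\sigma$. We assume $I_B\ge T$.

Let $\eta>0$ be a small constant and let $L=\lceil\eta^2T_0\rceil$. The algorithm puts each index in a set $A$ independently with probability $\eta$. For the analysis, let $U$ consist of the $\lceil2L/\eta\rceil$ indices with the largest parameters, and let $b=\min_{u\in U}\gamma_u$.

We have $|U|\le C\eta T$ for an absolute constant $C$, and we take $\eta$ small enough that $B|U|\le T$. Since $T\le I_B\le mB/2$, the set $U$ exists. It contributes at most half of $I_B$, so $b>0$. By the Chernoff bound, with probability $1-n^{-\Omega(1)}$,
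$$|A\cap U|\ge L,\qquad\sum_{u\in A\setminus U}h(\gamma_u)\ge\frac{\eta I_B}4,\qquad\sum_{u\in A}h(\gamma_u)\le2\eta I_B.\tag{7}$$
We fix such an $A$ for the rest of the section.

A pair is *wrong* in a tournament if it is oriented against $\sigma$. A tournament is *good* if all its wrong pairs have length at most $n^{0.95}$, and their number is at most $n/(b(\ln n)^{1/5})$. Let $\mathrm{Maj}(S)$ be the majority tournament of the samples indexed by $S$, with ties broken arbitrarily.

When almost all the parameters are small, no selection of samples is needed.

▶ **Lemma 11.** *If $b\le8n^{-0.9}$, then $\mathrm{Maj}(A)$ is good with probability $1-n^{-\omega(1)}$.*

**Proof.** For $u\in A\setminus U$ we have $\beta_u\le b$, so $\beta_u\ge\beta_u^2/b\ge n^{0.9}h(\beta_u)$. Consider a pair of length at least $n^{0.7}$. By (1) and (7), its votes have total expectation at least
$$cn^{0.7}\sum_{u\in A\setminus U}\beta_u=\Omega(n^{1.6}T)=\Omega(n^{0.1}\sqrt m).$$
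By Hoeffding's inequality, it is wrong with probability $e^{-\Omega(n^{0.2})}$. There are at most $n^{1.7}$ shorter pairs, whereas $n/b\ge n^{1.9}/8$. ◀

We now define the tournament $M$ used by the algorithm. The construction depends on the size of $m$, and it does not use $b$.

**Construction for $m\le n^{20}$.** Find the least $r$ for which some $u_0\in A$ and some $L$-element set $S\subseteq A$ containing $u_0$ satisfy $\kappa(\pi_u,\pi_{u_0})\le r$ for all $u\in S$. This takes one nearest-neighbor computation for each $u_0$. Set $M=\mathrm{Maj}(S)$ if $r\le n^{1.9}$, and $M=\mathrm{Maj}(A)$ otherwise.

▶ **Lemma 12.** *If $m\le n^{20}$, then $M$ is good with probability $1-n^{-\omega(1)}$.*

**Proof.** By Lemma 5, (1), and a union bound, the following hold for all distinct $u,u'\in A$ with probability $1-n^{-\omega(1)}$:

1. $\kappa(\pi_u)\le4n/\beta_u$;
2. if $\ell(\beta_u)\ge110$, then $\kappa(\pi_u,\pi_{u'})>n\ell(\beta_u)/110$;
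3. $\pi_u$ inverts no pair of length above $(\ln n)^2/\beta_u$.

The first property, applied to $A\cap U$, gives $r\le8n/b$. So $r>n^{1.9}$ forces $b<8n^{-0.9}$, and Lemma 11 applies.

Suppose that $r\le n^{1.9}$. Define the deterministic quantity
$$\lambda=110\max\{1,\min(n^{0.9},8/b)\}=O(1/b).$$
Each member of $S$ is within distance $r$ of another member. By the second property, every $u\in S$ has $\ell(\beta_u)\le\lambda<n$, and hence $\beta_u\ge1/\lambda$. By the third, wrong pairs have length at most $K=\lambda\ln^2n\le n^{0.95}$.

It remains to count the wrong pairs. Since $S$ depends on the samples, we treat all candidates at once. Fix an $L$-element set $S'\subseteq A$ whose parameters are at least $1/\lambda$. Fix a length $k$ with $k_0\le k\le K$, where $k_0=\lambda(\ln n)^{-1/4}$. By (1) and Hoeffding's inequality, a pair of length $k$ lacks a strict correct majority in $S'$ with probability $\exp(-\Omega(L/\sqrt{\ln n}))$.

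Split the pairs $(i,i+k)$ into $k+1$ classes according to $i\bmod(k+1)$. A class has at most $n/k$ pairs. They span disjoint intervals, so their votes are independent by Lemma 4. Let $d=\lceil n/(k\ln^3n)\rceil\ge n^{0.09}$. Since $L=\Omega(\ln n)$, the probability that at least $d$ pairs of a class lack a strict correct majority is at most
$$\Big(e\ln^3n\cdot\exp\big(-\Omega(L/\sqrt{\ln n})\big)\Big)^d\le\exp(-Ln^{0.08}).$$
There are at most $m^Ln^2\le\exp(22L\ln n)$ choices of $S'$, $k$, and the class. So with probability $1-n^{-\omega(1)}$, the tournament $\mathrm{Maj}(S)$ has at most $(k+1)(d-1)\le2n/\ln^3n$ wrong pairs of each such length. The total number of wrong pairs is at most
$$nk_0+\frac{2nK}{\ln^3n}=O\Big(\frac n{b(\ln n)^{1/4}}\Big).\qquad◀$$

For very large $m$, uniform samples can form tight clusters by chance. We then accept a comparison only if its margin is significant.

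**Construction for $m>n^{20}$.** For each pair $\{i,j\}$ and each $u_0\in A$, let
$$S=\{u\in A:\kappa(\pi_u^{ij},\pi_{u_0}^{ij})\le n^{1.9}\}.$$
If $|\sum_{u\in S}X_{ij}(\pi_u)|>n\sqrt{|S|}$, call the majority orientation *certified*. If every pair has a certified orientation, let $M$ consist of one for each pair. Otherwise set $M=\mathrm{Maj}(A)$.

▶ **Lemma 13.** *If $m>n^{20}$, then $M$ is good with probability $1-n^{-\omega(1)}$.*

**Proof.** Fix $i<j$ and condition on all the orders $\pi_u^{ij}$. This fixes the sets $S$, and at most $n!$ of them are distinct. The votes remain independent, and they have nonnegative means by Lemma 3. So the wrong orientation is certified with probability at most $n!\,e^{-n^2/2}$. By Lemma 11, it now suffices to show that every pair is certified when $b>8n^{-0.9}$.

Fix $u_0\in A\cap U$. Let $N_1$ count the members of the corresponding set $S$ with $\beta_u\ge n^{-2}$, and let $N_0$ count the others. By Lemma 5(a) and Markov's inequality, with probability $1-O(e^{-n})$, the bound $\kappa(\pi_u)\le n^{1.9}/2$ holds for $u_0$ and for at least half of $A\cap U$. In that case
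$$N_1\ge L/2=\Omega(\sqrt m/n^{1.5}),\quad\text{and so}\quad N_1\ge n^8.$$
A sample joins $S$ only if it is within distance $n^{1.9}+2n$ of $\pi_{u_0}$. If $\beta_u<n^{-2}$, this has probability at most $e^{-n}$ by Lemma 5(b). Hence $N_0\le me^{-n/2}$ with probability at least $1-e^{-n/2}$.

The counts $N_0$ and $N_1$ are determined by the orders $\pi_u^{ij}$. When both bounds hold, Lemma 3 shows that the votes in $S$ have conditional expected sum at least
$$N_1/(3n^2)>2n\sqrt{N_0+N_1}.$$
The pair is then certified with conditional probability at least $1-e^{-n^2/2}$. A union bound over the pairs completes the proof. ◀

## 7 Estimating the Parameters

In this section we fix a good tournament $M$ and use it to estimate the parameter of a fresh sample $\pi\sim\mathcal M(\beta)$. There is a separate estimate for each pair $\{i,j\}$.

Let $D$ be the number of pairs disjoint from $\{i,j\}$ on which $\pi$ and $M$ disagree. Let $\hat\beta\in[-B,B]$ minimize $|\mu(\hat\beta)-D|$, and put $\hat t=\hat\beta\sqrt v$. Thus $\hat t$ is a function of $\pi^{ij}$, and
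$$\hat\beta\ge x\iff D\le\mu(x)\qquad\text{for }-B<x\le B.\tag{8}$$
Write $\gamma=\min(\beta,B)$ and $t=\gamma\sqrt v$. We show that $\hat t$ can stand in for the Gaussian observation of Section 5.

▶ **Lemma 14.** *Fix $g\in\mathcal G$ and $r\ge1$. Uniformly over $b\in(0,B]$, good $M$, pairs $\{i,j\}$, and $\beta\ge0$ with $\gamma\le b$,*
$$E[g(\hat t)^r]=(1+o(1))\,E[g(t+Z)^r].$$

**Proof.** It suffices to consider a sequence of instances with $n\to\infty$, along which $t$ converges in $[0,\infty]$ and one of the three cases below always applies. We prove two claims:

- $\hat t-t$ converges in law to $Z$ if $t$ is bounded, and $\hat t/t\to1$ in probability if $t\to\infty$;
- every moment of $\hat t^+/(1+t)$ is bounded.

The lemma then follows by uniform integrability, since $g(y)-y^+$ is bounded.

Let $W$ be the set of wrong pairs of $M$ that are disjoint from $\{i,j\}$. Let $F=\sum X_{kl}(\pi)$, summed over the pairs $k<l$ in $W$. Let $Q\le2n$ count the inversions of $\pi$ that involve $i$ or $j$. Then
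$$D=\kappa(\pi)-Q+F.$$

*Case 1: $\beta\le1/n$.* Let $K=\lceil n^{0.95}\rceil$. By (1), $0\le E[F]\le\beta nK^2=o(1)\cdot t\sqrt v$. Group the pairs $k<l$ of $W$ by the value of $\lceil k/K\rceil$. Each group lies in an interval of at most $2K$ elements, so its sum has variance $O(K^3)$ by Lemmas 4 and 5(c). Groups of the same parity lie in disjoint intervals and are independent. Hence $\mathrm{Var}[F]=O(nK^2)=o(v)$, and
$$D=\kappa(\pi)+o_P\big((1+t)\sqrt v\big).$$

If $t$ is bounded, then (2) gives $\mu(z/\sqrt v)=\mu(\beta)-(z-t+o(1))\sqrt v$ for each fixed $z$. The first claim follows from (8) and the central limit theorem for $\kappa(\pi)$. If $t\to\infty$, then $D-\mu(\beta)=o_P(\beta v)$, while $-\mu'=\Theta(v)$ on $[0,2/n]$. Again the first claim follows from (8).

For the moments, note that $E[D]\ge\mu(\beta)-2n$. For $1\le x\le\sqrt v/n$, we have $\mu(\beta+x/\sqrt v)\le\mu(\beta)-\Omega(x\sqrt v)$. Since $D$ is an affine function of the signs with coefficients at most $1/2$ in absolute value, (8) and Lemma 5(c) give
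$$\Pr[\hat t\ge t+x]\le2e^{-\Omega(x^2)}.$$
At $x=\sqrt v/n$ this is $e^{-\Omega(n)}$, and $\hat t\le B\sqrt v$ always. The second claim follows.

*Case 2: $1/n<\beta\le B$.* Here $t\to\infty$. Since $\beta\le b$, we have $|F|\le|W|=o(n/\beta)$. Also $E[Q]=O(1/\beta)$ by (1), and $\mathrm{Var}[\kappa(\pi)]=O(n/\beta^2)$ by (2). So $D=\mu(\beta)+o_P(n/\beta)$. As $-\mu'=\Theta(n/\beta^2)$ on $[\beta/2,2\beta]$, we get $\hat\beta/\beta\to1$ in probability.

If $\beta\ge10^{-3}$, then $\hat\beta/\beta\le10^3B$. Otherwise, by Lemma 5(b), with probability at least $1-e^{-n}$,
$$D\ge\frac n{110\beta}-2n-|W|\ge\frac n{200\beta}.$$
Whenever $\hat\beta>0$ we have $D\le\mu(\hat\beta)\le n/\hat\beta$. So $\hat\beta\le200\beta$ on this event. Outside it, $\hat\beta/\beta\le Bn$. The second claim follows.

*Case 3: $\beta>B$.* Here $\gamma=b=B$, and so $D\le\kappa(\pi)+o(n)$. Each $V_j$ is stochastically decreasing in $\beta$. By (2) and Chebyshev's inequality, for each fixed $\xi>0$ we have $D\le\mu(B)+\xi n$ with probability $1-o(1)$. Since $-\mu'=\Theta(n)$ near $B$ and $\hat\beta\le B$, both claims follow. ◀

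Next we bound the contribution of one sample to the error exponent of a weighted vote.

▶ **Lemma 15.** *Fix $g\in\mathcal G$ and $\delta>0$. For all large $n$ the following holds. Let $a\in(0,1]$, $0\le p\le(1-\delta)a$, and $q\ge0$ satisfy (5), and put $w=a\,g(\hat t)/\sqrt v$. Then $0\le w\le aB$. If $\gamma\le b$ and $i<j$, then also*
$$\ln E[e^{-wX_{ij}/2}]\le-p\,h(\gamma)+\frac q{8v}.$$

**Proof.** We have $g(y)\le\max(C,y)$ for a constant $C$, which gives $w\le aB$. Suppose that the second claim fails along a sequence with $n\to\infty$. We may assume that $\gamma$ converges.

First let $\gamma\to0$. By Lemma 14, $E[w^2]=\Theta(a^2(1+t)^2/v)$ and $E[w^4]=O(a^4(1+t)^4/v^2)=o(E[w^2])$. We use $\cosh(w/2)\le1+w^2/8+O(w^4)$, $\sinh(w/2)\ge w/2$, and $\ln x\le x-1$. Lemmas 3 and 14 give
$$\ln E[e^{-wX_{ij}/2}]\le\frac{(1+o(1))\,a^2E[g(t+Z)^2]-(2-o(1))\,at\,E[g(t+Z)]}{8v}.$$
By (5), this is eventually at most $(q-pt^2)/(8v)$. Since $t^2/(8v)=\gamma^2/8\ge h(\gamma)$, we have a contradiction.

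Now let $\gamma$ have a positive limit. Lemma 14 with $r=1,2$ shows that $w'=w/a\in[0,B]$ satisfies $w'-\gamma\to0$ in mean square. By the concavity of $x\mapsto x^a$ and Lemma 3,
$$\ln E[e^{-wX_{ij}/2}]\le a\ln E[e^{-w'X_{ij}/2}]\le a\ln E[e^{h(\gamma-w')-h(\gamma)}]=-a\,(h(\gamma)-o(1)).$$
This is eventually at most $-p\,h(\gamma)$, again a contradiction. ◀

## 8 Reconstruction when Parameters are Unknown

We now assemble the algorithm. Fix $\epsilon\in(0,1)$ and let $s=\psi^{-1}(8v\ln n/m)$, so that $T=ms/(8v)$. Apply Lemma 9 with $\epsilon/6$ in place of $\epsilon$, at the point $s'=(1+\epsilon/2)s$, to obtain $\delta,g,a,p,q$. Since $\psi$ is convex and $\psi(0)=0$,
$$ps'-q\ge(1-\epsilon/6)(1+\epsilon/2)\,\psi(s)\ge(1+\epsilon/4)\,\psi(s).\tag{9}$$

The algorithm draws $A$ and builds $M$ as in Section 6. It then runs merge sort, placing $i$ before $j$ if
$$\sum_{u\notin A}g(\hat t_{u,ij})\,X_{ij}(\pi_u)>0,\tag{10}$$
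where $\hat t_{u,ij}$ is the estimate of Section 7 for the sample $\pi_u$ and the pair $\{i,j\}$.

The numbers $a,p,q$ appear only in the analysis. The function $g$ is selected from a fixed finite list according to the approximate value of $m/(n^3\ln n)$. It suffices to find each $\hat\beta\in[-B,B]$ to within $n^{-2}$ by bisection, since this changes $\hat t$ by $o(1)$ and leaves Lemma 14 intact. The running time is therefore polynomial in $n$ and $m$.

▶ **Theorem 16** (Exact reconstruction). *For all constants $B\ge1$ and $\epsilon\in(0,1)$, there is a randomized polynomial-time algorithm that is given only $\pi_1,\dots,\pi_m$ and has the following guarantee. For every $m$, every $\sigma$, and all $\beta_1,\dots,\beta_m\ge0$ with*
$$\sum_{u=1}^m\ln\cosh\frac{\min(\beta_u,B)}2\ge(1+\epsilon)\,T(n,m),$$
*it outputs $\sigma$ with probability $1-n^{-\Omega(1)}$.*

**Proof.** By Lemmas 12 and 13, with probability $1-n^{-\Omega(1)}$ the set $A$ satisfies (7) and $M$ is good. Condition on such $A$ and $M$. The samples outside $A$ remain independent and keep their laws.

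Fix $i<j$. Multiplying (10) by $a/\sqrt v$ gives the weights $w_u$ of Lemma 15. The comparison is wrong or tied with probability at most
$$P=\prod_{u\notin A}E[e^{-w_uX_{ij}(\pi_u)/2}].$$
Lemma 15 bounds each factor with $u\notin U$. Each factor with $u\in U$ is at most $e^{aB/2}$. Using (7) and $a\le p/\delta$, we get
$$-\ln P\ge p\sum_{u\notin A\cup U}h(\gamma_u)-\frac{qm}{8v}-\frac{aB|U|}2\ge p\Big((1-2\eta)I_B-\frac{B|U|}\delta\Big)-\frac{qm}{8v}.$$
Recall that $|U|\le C\eta T$ and that $\delta$ depends only on $\epsilon$. We can therefore choose the constant $\eta=\eta(\epsilon,B)$ so that the expression in parentheses is at least $(1+\epsilon/2)T=ms'/(8v)$. By (9),
$$-\ln P\ge\frac m{8v}(ps'-q)\ge(1+\epsilon/4)\ln n.$$
As in Theorem 7(a), merge sort fails with probability at most $n^{-\epsilon/4}\lceil\log_2n\rceil$. ◀

We next show that $T$ is optimal. We draw the parameters at random and prove that each sample is then worth only as much as the posterior mean of its parameter.

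▶ **Lemma 17.** *Fix $R>0$ and $\epsilon\in(0,1)$. Let $G$ be a prior on $[0,R]$, possibly depending on $n$, with $mJ(G)\le(1-\epsilon)\,8v\ln n$. Draw $t_1,\dots,t_m$ independently from $G$, put $\beta_u=t_u/\sqrt v$, and let $\sigma=\sigma_x$ with $x$ uniform. Then any algorithm given only $G$ and the samples outputs $\sigma$ with probability $o(1)$.*

**Proof.** We may assume that $G$ is not concentrated at $0$. Decompose each sample as in (3). For a single sample, let
$$\theta=\tanh(\beta/2),\qquad\bar\theta=E[\theta\mid\pi^\circ],\qquad\zeta=\frac{\mu(0)-\kappa(\pi^\circ)}{\sqrt v}.$$
Note that $\theta=(1+o(1))\,t/(2\sqrt v)$, so $\theta\le\theta_{\max}=O(n^{-3/2})$.

We first compute $E[\bar\theta^2]$. Let $E_0$ denote expectation at $\beta=0$. We have $|\kappa(\pi^\circ)-\kappa(\pi)|\le n$. So at $\beta=0$ the variable $\zeta$ converges in law to $Z$, and $E_0[e^{c|\zeta|}]$ is bounded for every fixed $c$ by Lemma 5(c). The likelihood ratio of $\pi^\circ$ at $t$ against $0$ is therefore
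$$e^{t\zeta}/E_0[e^{t\zeta}]=(1+o(1))\,e^{t\zeta-t^2/2},$$
uniformly in $t\in[0,R]$ and in $\zeta$. Let $H_k(z)=\int t^ke^{tz-t^2/2}\,dG(t)$ for $k=0,1$, and let $H=H_1^2/H_0$. By Bayes' rule,
$$E[\bar\theta^2]=(1+o(1))\frac{E_0[H(\zeta)]}{4v},\qquad J(G)=E[H(Z)].$$
We have $|(\ln H)'|\le2R$. As $G$ varies, the functions $H/H(0)$ are thus equicontinuous on bounded sets and lie between $e^{-2R|z|}$ and $e^{2R|z|}$. It follows that $E_0[H(\zeta)]=(1+o(1))J(G)$, uniformly in $G$.

Hence $\sum_u\bar\theta_u^2$ has mean at most $(2-2\epsilon+o(1))\ln n$. Its terms are independent and of size $O(n^{-3})$, so its variance is $o(1)$. With probability $1-o(1)$,
$$\sum_u\bar\theta_u^2\le(2-\epsilon)\ln n.\tag{11}$$

Condition on $\pi_1^\circ,\dots,\pi_m^\circ$ satisfying (11). The vector $x$ is still uniform. Given $x$, the sign vectors of different samples are independent. Each is a mixture, over the posterior law of $\theta$, of product laws with means $x_k\theta$. We compare this mixture with the product law with means $x_k\bar\theta$. If $\theta,\theta'$ are independent posterior draws, the $\chi^2$-divergence equals
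$$E\Big[\Big(1+\frac{(\theta-\bar\theta)(\theta'-\bar\theta)}{1-\bar\theta^2}\Big)^N\Big]-1=O\big(N^2\,\mathrm{Var}[\theta\mid\pi^\circ]^2\big)=O(\bar\theta^2/n).$$
The first step uses $(1+z)^N\le1+Nz+N^2z^2$ for $|Nz|\le1$, where the linear term has mean zero. The second uses $\mathrm{Var}[\theta\mid\pi^\circ]\le\theta_{\max}\bar\theta$.

The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over the samples. By (11) and Pinsker's inequality, replacing all the mixtures by these product laws changes the success probability by $o(1)$.

We are now in the setting of Lemma 6, with parameters $\tilde\beta_u=2\tanh^{-1}\bar\theta_u$. By (11), their Euclidean norm is $O(\sqrt{\ln n})$, and
$$\sum_uh(\tilde\beta_u)=-\frac12\sum_u\ln(1-\bar\theta_u^2)\le(1-\epsilon/2+o(1))\ln n.$$
So the success probability is $o(1)$. ◀

▶ **Theorem 18** (Matching lower bound). *Fix $B\ge1$ and $\epsilon\in(0,1)$, and let $m=m(n)$ satisfy $m\,h(B)\ge\ln n$. For every algorithm that is given only the samples, there are $\sigma\in S_n$ and $\vec\beta\in[0,B]^m$ with $I_B\ge(1-\epsilon)T(n,m)$ on which it succeeds with probability $o(1)$.*

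**Proof.** Let $s=\psi^{-1}(8v\ln n/m)$. By passing to subsequences, we may assume that $s\to s_\infty\in[0,\infty]$.

If $s_\infty=\infty$, then $T\sim\ln n$. Choose equal parameters in $[0,B]$ with $I=(1-\epsilon/2)\ln n$, and apply Theorem 7(b).

In the other cases we find a prior $G$, supported on a fixed bounded interval, such that for large $n$
$$m_2(G)\ge(1-3\epsilon/4)\,s,\qquad J(G)\le(1-\epsilon/4)\,\psi(s).\tag{12}$$
If $s_\infty=0$, then $G=G_{(1-\epsilon/2)s}$ works by Lemmas 8 and 9.

If $0<s_\infty<\infty$, let $s_1=(1-\epsilon/2)s_\infty$. Take a prior with second moment at most $s_1$ and with $\mathrm{mmse}$ arbitrarily close to $\rho(s_1)$. Mixing in an atom of arbitrarily small mass makes the second moment exactly $s_1$, and by concavity the $\mathrm{mmse}$ stays close to $\rho(s_1)$. The resulting prior $G'$ has $J(G')$ arbitrarily close to $\psi(s_1)\le(1-\epsilon/2)\psi(s_\infty)$. Now let $G$ be $G'$ conditioned on $[0,R]$. Conditioning can only lower the posterior mean at each point, and it multiplies the density of $t+Z$ by at most $1/G'([0,R])$. So $J(G)\le J(G')/G'([0,R])$, and (12) holds for a large constant $R$.

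Draw the instance as in Lemma 17. By (12), the algorithm succeeds with probability $o(1)$. The $t_u$ are bounded and $ms\ge8v\ln n\to\infty$. So with probability $1-o(1)$,
$$I_B=(1+o(1))\sum_u\frac{t_u^2}{8v}\ge(1-\epsilon)\frac{ms}{8v}=(1-\epsilon)T.$$
Averaging gives a fixed instance with the required properties. ◀

Finally, we return to the setting of [6], where the algorithm receives $\alpha\ge1$ and estimates $\hat\beta_u$ with $\hat\beta_u/\alpha\le\beta_u\le\alpha\hat\beta_u$.

▶ **Corollary 19.** *There are absolute constants $c,C>0$ such that the following holds for all $\alpha=\alpha(n)\ge1$ and $m\ge\ln n$. Let $\Lambda=\min\{\alpha^2\ln n,\ \ln n+\sqrt{m\ln n/n^3}\}$. Given factor-$\alpha$ estimates, we can reconstruct $\sigma$ in randomized polynomial time, with probability $1-n^{-\Omega(1)}$, whenever $\sum_u\min(\beta_u^2,1)\ge C\Lambda$. Every algorithm given such estimates succeeds with probability $o(1)$ on some instance with $\sum_u\min(\beta_u^2,1)\ge c\Lambda$.*

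**Proof.** For the upper bound, use [6, Theorem 8], as stated in Section 1, if the first term attains the minimum. Otherwise use Theorem 16 with $B=1$.

For the lower bound, suppose first that $m\le n^3\ln n$, so that $\Lambda\le2\ln n$. Set every $\beta_u=\sqrt{\ln n/m}$. Then $I\le(\ln n)/8$, and Theorem 7(b) applies.

Otherwise let $s=\max\{\alpha^{-2},\sqrt{n^3\ln n/m}\}\le1$, and let $G$ have mass $s$ at $1$ and mass $1-s$ at $s$. In the notation of the proof of Lemma 17, $J(G)\le H(0)E[e^{2|Z|}]=O(s^2)$. Let $m'=\lfloor c_1n^3\ln n/s^2\rfloor\le m$, where $c_1>0$ is a small constant. Draw $m'$ parameters from $G$ as in Lemma 17, and give each the estimate $\sqrt{s/v}$. These estimates are valid because $s^{-1/2}\le\alpha$, and they reveal nothing. Set all other parameters and estimates to zero.

By Lemma 17, the success probability is $o(1)$. With probability $1-o(1)$,
$$\sum_u\min(\beta_u^2,1)=\Omega(m's/v)=\Omega((\ln n)/s)=\Omega(\Lambda).\qquad◀$$

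As an illustration, suppose that there are $m=n^3$ samples, of which $kn\ln n$ have parameter $n^{-1/2}$ and the rest are uniform. Then $I_B\sim(k/8)\ln n$ and $T\sim\ln n$. For every constant $k>8$, Theorem 16 recovers $\sigma$ without knowing which samples are informative, how many there are, or what their parameter is. For every constant $k<8$, Theorem 7 shows that recovery is impossible even with all of this information.
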